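# On Beating the Monte Carlo Rate with Herding for Markov Chain Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel herding represents a target distribution by $n$ equally weighted points, with the aim of integrating faster than the Monte Carlo rate $n^{-1/2}$. It needs the kernel mean of the target and a global maximization in every round. Neither is usually available when the target is known only through a Markov chain sampler. We develop a herding algorithm that runs the sampler unchanged, except that once per block of rounds it draws two candidate moves and compares them. For every geometrically ergodic sampler, reversible or not, it achieves error $o(n^{-1/2})$ for every bounded integrand and in the maximum mean discrepancy of every bounded kernel. This requires no smoothness, no knowledge of the target, and no extra transitions. The error improves to $\widetilde O(1/n)$ for Gibbs and Metropolis samplers with smooth targets and integrands, without any contraction assumption. For Metropolis samplers we also obtain minimax-optimal exponents on rough Sobolev classes, and for weakly coupled sparse Ising models the constants are polynomial in the number of variables.

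## I. Introduction

Herding [1], [2] is a method that selects points one at a time so that their average in a feature space tracks the mean of a target distribution $\pi$. It keeps the accumulated error as a weight vector and selects the point of maximum weight. With finitely many features and an interior mean, its error is $O(1/n)$, whereas random sampling gives $n^{-1/2}$. In [3], the authors showed that the interior condition fails for infinite-dimensional Mercer kernels. They also identified two bottlenecks: computing expectations under $\pi$, and maximizing over the whole space. Both are severe for a Bayesian posterior or a Markov random field. There, one typically has only a Markov chain Monte Carlo (MCMC) sampler, each transition of which may be expensive. This raises the following question: *can $n$ transitions of a general MCMC sampler be steered so that their plain average beats the Monte Carlo rate?*

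Earlier work answers this question only in special cases. Kernel thinning [4], [5] compresses $n$ sampled points to far fewer, but its guarantee is of order $n^{-1/2}$ in the number of inputs. Stein Point MCMC [6] and Stein thinning [7] guarantee $O(\sqrt{\log n/n})$. Rotor walks [8] achieve $O(1/n)$ on finite chains by keeping a counter at each state. Herded Gibbs sampling [9] achieves $O(1/n)$ for independent variables and for fully connected discrete models, and leaves sparse models open. Self-repellent walks [10] on finite graphs reduce the constant in front of $n^{-1/2}$. Driving a sampler with quasi-random inputs is consistent [11], [12]. For uniformly ergodic chains, [13] proves the existence of inputs with rate nearly $n^{-1/2}$, and nearly $1/n$ if any state can be reached from any other in one step. Constructive rates near $1/n$ require contracting updates [14], [15]. Faster rates are also known for many parallel chains run for a fixed number of steps [16], and for smooth integrands when the average is replaced by a weighted estimator [17]. To our knowledge, no earlier method beats $n^{-1/2}$ for the plain average of a general sampler.

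In this paper, we replace the maximization by a comparison of random picks, an idea from max-weight scheduling [18] and two-choice thinning [19]. Our comparison is linear in the weight, as in the self-balancing walk [20] that also underlies kernel thinning. The analyses in [19], [20] need inputs that do not react to earlier decisions. In a Markov chain, each decision changes all later candidates, and the mean to be matched is unknown. We handle the first issue with an exact formula for the effect of one comparison, combined with alternating blocks [21]. We handle the second by balancing martingale increments of the kind used for control variates in [22]. We make the following contributions:

- We develop a herding algorithm that only draws transitions of the given chain (cf. Algorithm 1). Its error is bounded in terms of the best control variate in the feature space (cf. Proposition 1).
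- We show that it achieves error $o(n^{-1/2})$ for every geometrically ergodic sampler and every bounded integrand (cf. Proposition 2). This answers the question above.
- We bound its kernel Stein discrepancy for reversible samplers (cf. Proposition 3).
- We derive explicit rates for Gibbs samplers, Metropolis samplers and sparse Ising models (cf. Section V).

*Note on Notation:* We write $\mu h$ for $\int h\,d\mu$, and $\langle\cdot,\cdot\rangle_\mu$, $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. Its mean-zero subspace is $L_0^2(\mu)$. Total variation distance takes values in $[0,1]$. All functions are measurable and all Hilbert spaces are real and separable. Logarithms are natural, and $\widetilde O$ hides powers of $\log n$.

## II. System Model

A sampler on a Borel set $\mathcal X\subset\mathbb R^d$ is an update function $\psi:\mathcal X\times[0,1]^q\to\mathcal X$. Starting from a fixed $X_1$, it produces
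$$X_{t+1}=\psi(X_t,U_t).$$
We call $U_t$ the *driver* of round $t$. Independent uniform drivers give a Markov chain with transition kernel $K$ and invariant law $\pi$. Throughout, we assume geometric ergodicity in the following form.

**Assumption 1.** There are $\rho\in(0,1)$ and $V:\mathcal X\to[1,\infty)$, with $\pi V<\infty$ and $KV$ finite everywhere, such that $\|K^k(x,\cdot)-\pi\|_{\rm TV}\le V(x)\rho^k$ for all $x$ and $k$.

For a bounded function $f$ with values in $\mathbb R$ or in a Hilbert space, define
$$\mathrm{err}_n(f)\triangleq\Big(\mathbb E\Big\|\frac1n\sum_{t=1}^nf(X_t)-\pi f\Big\|^2\Big)^{1/2}.$$
If $f$ is the feature map of a kernel, this is the root mean square maximum mean discrepancy (MMD). With independent drivers, $\mathrm{err}_n(f)$ has order $n^{-1/2}$ unless the asymptotic variance of $f$ vanishes.

Our goal is to choose the drivers online so that 1) $\mathrm{err}_n(f)=o(n^{-1/2})$; 2) the choices do not depend on $f$; and 3) only $(1+o(1))n$ calls to $\psi$ are made.

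## III. Algorithm Design

Given a feature map $\varphi$, classical herding selects
$$X_{t+1}\in\arg\min_x\Big\langle\sum_{i\le t}\big(\varphi(X_i)-\pi\varphi\big),\ \varphi(x)\Big\rangle .$$
To avoid computing $\pi\varphi$, we use features whose mean is zero by construction.

We describe the algorithm for a generic chain $(Z_t)$ with kernel $P$ and invariant law $\mu$. Let $\Phi$ map its states to a Hilbert space $\mathcal H$, with $\|\Phi\|\le1$. For $v\in\mathcal H$, write $\Phi_v(z)\triangleq\langle v,\Phi(z)\rangle$.

**Assumption 2.** All functions $\Phi_v$ lie in a closed subspace $\mathcal L\subset L^2_0(\mu)$ with $P\mathcal L\subset\mathcal L$. On $\mathcal L$, the operator $P$ is self-adjoint with norm at most $1-\gamma$, for some $\gamma\in(0,1]$.

We use two constructions that satisfy it.

*Driver features.* Let $Z_t=(X_t,U_t)$, with $U_1$ uniform. A transition applies $\psi$ and draws a new driver, and $\mu$ is the product of $\pi$ and the uniform law. Let $\varphi$ be the canonical feature map of the kernel $e^{-\|z-z'\|_1}$ on $\mathbb R^{d+q}$, and set
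$$\Phi(x,u)\triangleq\frac12\Big(\varphi(x,u)-\int_{[0,1]^q}\varphi(x,u')\,du'\Big).$$
Inner products of these features have closed forms that do not involve $\pi$ or $\psi$. Take $\mathcal L$ to be the functions $h\in L^2(\mu)$ with $\int h(x,u)\,du=0$ for $\pi$-almost every $x$. Then $P=0$ on $\mathcal L$, so Assumption 2 holds with $\gamma=1$ for every sampler.

*State features.* Suppose that $K$ is reversible. Let $Z_t=X_t$, and take any $\Phi$ with $\|\Phi\|\le1$ and $\pi\Phi=0$, such as the feature map of a normalized Stein kernel. Then Assumption 2 holds with $\mathcal L=L_0^2(\pi)$ and $\gamma=1-\rho$. Indeed, a bounded $h\in\mathcal L$ satisfies $\langle h,K^{2k}h\rangle_\pi\le2\|h\|_\infty^2(\pi V)\rho^{2k}$ for all $k$. Its spectral measure is therefore supported in $[-\rho,\rho]$, and such $h$ are dense.

The algorithm has a block length $L\ge2$ and a scale $c\ge1$. Block $j\ge0$ consists of rounds $jL+1,\dots,(j+1)L$. For $w\in\mathcal H$, define the clipped score
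$$\theta_w(z)\triangleq\max\{-1,\min\{1,\Phi_w(z)/c\}\}.$$

> **Algorithm 1: Markov Chain Herding (MCH)**
>
> In the first round $t=jL+1$ of each block $j\ge1$:
>
> 1. Let $w$ be the sum of $\Phi(Z_s)$ over the rounds of all blocks $i$ with $1\le i<j$ and $i\equiv j\pmod 2$.
> 2. Pick $Y,Y'$ independently from $P(Z_{t-1},\cdot)$.
> 3. Set $Z_t=Y$ with probability $\frac12+\frac14\big(\theta_w(Y')-\theta_w(Y)\big)$, and $Z_t=Y'$ otherwise.
>
> In every other round $t\ge2$, draw $Z_t$ from $P(Z_{t-1},\cdot)$.

With driver features, the two candidates differ only in their drivers, so no extra call to $\psi$ is made. With state features, there are at most $n/L$ extra calls. In either case, the scores take $O(n^2/L)$ kernel evaluations in total.

## IV. Performance Analysis

In this section, we first analyze a single block and then bound the error of the whole trajectory. Two effects must be controlled: 1) the weight is correlated with the current state; and 2) nearby comparisons interact, so their joint effect is nonlinear in the weight. A resulting bias of order $n^{-1/2}$ per round would already cancel the gain.

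Averaging over the rejected candidate shows that a comparison at state $z$ selects $y$ with law
$$\Big(1-\tfrac12\big(\theta_w(y)-P\theta_w(z)\big)\Big)P(z,dy).\tag{1}$$
The density in (1) lies in $[0,2]$. Let $Q$ be the law of a stationary path $\omega=(z_0,\dots,z_L)$ of $P$, and let $S_h(\omega)\triangleq\sum_{k=1}^Lh(z_k)$. The effect of a comparison on a block sum is described by
$$r(h,h')\triangleq\mathbb E_Q\big[S_h\cdot\big(h'(z_1)-Ph'(z_0)\big)\big],\qquad h,h'\in\mathcal L.$$
The first lemma shows that this form is symmetric and dominates the variance of a block.

**Lemma 1.** *Suppose Assumption 2 holds and $L\ge1/\gamma$. Then $r$ is an inner product on $\mathcal L$. With $\Lambda\triangleq2L/\gamma$, its norm satisfies*
$$\frac\gamma2\|h\|_\mu^2\le\|h\|_r^2\le2\|h\|_\mu^2,\qquad \mathbb E_QS_h^2\le\Lambda\|h\|_r^2 .$$

*Proof:* The form equals $\langle(I+P)(I-P^L)h,h'\rangle_\mu$. See Appendix A. ∎

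Let $Q_w$ have density $1-\frac12(\theta_w(z_1)-P\theta_w(z_0))$ with respect to $Q$. We define an *ideal process* as follows. Start from $W_0=0$. Given the past, draw $\omega_i$ from $Q_{W_{i-1}}$, and set $W_i=W_{i-1}+S_\Phi(\omega_i)$. To compare MCH with this process, let
$$\tau(z)\triangleq\|P^{L-1}(z,\cdot)-\mu\|_{\rm TV},\qquad \eta_L\triangleq\max\{\mu\tau,\ \mathbb E\tau(Z_1)\}.$$
Let $J\triangleq\max\{\lfloor n/L\rfloor-1,0\}$, and let $\mathcal I$ be the set of rounds in blocks $1,\dots,J$. At most $2L$ of the $n$ rounds lie outside $\mathcal I$.

**Lemma 2.** *After adding independent randomness, there is an event $\mathcal G$ with $\Pr(\mathcal G^c)\le n^2\eta_L$ and the following property. Fix a parity, and let $\widehat\omega_1,\dots,\widehat\omega_m$ be the paths $(Z_{jL},\dots,Z_{(j+1)L})$ of MCH with $1\le j\le J$ of that parity. Then, for every $F\ge0$,*
$$\mathbb E\big[\mathbf 1_{\mathcal G}F(\widehat\omega_1,\dots,\widehat\omega_m)\big]\le\mathbb EF(\omega_1,\dots,\omega_m).$$
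*In particular, $\Pr(\{Z_t\in\cdot\}\cap\mathcal G)\le2\mu$ for $t\in\mathcal I$.*

*Proof:* The chain mixes during the block that the weight omits. See Appendix B. ∎

We require the parameters to satisfy
$$L\ge\max\{2,1/\gamma\},\qquad\eta_L\le n^{-4},\qquad c\ge700\,\frac L\gamma\log n.\tag{2}$$
For state features, $\eta_L\le\rho^{L-1}\max\{\pi V,V(X_1)\}$. For driver features, $\tau(x,u)\le V(\psi(x,u))\rho^{L-2}$, so $\eta_L\le\rho^{L-2}\max\{\pi V,KV(X_1)\}$. Hence the *default parameters*
$$L=\max\{2,\lceil\log^2n\rceil\},\qquad c=L^2$$
satisfy (2) for all large $n$. They use no information about the chain.

**Proposition 1.** *[Integration Error] Suppose $n\ge2$, and Assumption 2 and (2) hold. For every $h\in\mathcal L$ and $v\in\mathcal H$,*
$$\Big(\mathbb E\Big[\mathbf 1_{\mathcal G}\Big(\sum_{t\in\mathcal I}h(Z_t)\Big)^2\Big]\Big)^{1/2}\le6\sqrt{\frac n\gamma}\,\|h-\Phi_v\|_\mu+8\sqrt{\frac{Lc}\gamma}\,\|v\|.\tag{3}$$
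*If $h$ is also bounded, then*
$$\Big(\mathbb E\Big(\frac1n\sum_{t=1}^nh(Z_t)\Big)^2\Big)^{1/2}\le\frac{6\|h-\Phi_v\|_\mu}{\sqrt{\gamma n}}+\frac{8\sqrt{Lc/\gamma}\,\|v\|+3L\|h\|_\infty}{n}.\tag{4}$$

*Proof:* By Lemma 1, the errors of the ideal process follow a linear recursion whose operator is a self-adjoint contraction for $r$. We solve the recursion, bound the effect of clipping, and apply Lemma 2. See Appendix C. ∎

**Remark 1.** We note three features of Proposition 1. 1) The part of $h$ represented by $\Phi_v$ is integrated at rate $\widetilde O(1/n)$, and only the remainder pays the Monte Carlo rate. 2) The algorithm never computes $v$, so one trajectory serves all integrands. 3) The dimension does not appear explicitly. If mixing bounds are known, one can take $L=O(\log n)$ and $c=O(\log^2n)$, which gives $\sqrt{Lc}=O(\log^{3/2}n)$.

For driver features, $f-\pi f$ is generally not in $\mathcal L$. We instead work with $g\triangleq\sum_{k\ge0}(K^kf-\pi f)$, which solves the Poisson equation $g-Kg=f-\pi f$.

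**Proposition 2.** *[Beating Monte Carlo] Run MCH with driver features and the default parameters, for any sampler satisfying Assumption 1.*

1. *For every bounded $f$, real- or Hilbert-valued, $\mathrm{err}_n(f)=o(n^{-1/2})$. In particular, the MMD of every bounded kernel is $o(n^{-1/2})$ in root mean square.*
2. *If $f$ is bounded and real-valued, and $g\circ\psi$ is the restriction of a function in $\mathcal H$, then $\mathrm{err}_n(f)=O(\log^3n/n)$.*

*Proof:* Up to two boundary terms, the error is a sum of the increments $g\circ\psi-Kg\in\mathcal L$. The functions $\Phi_v$ are dense in $\mathcal L$, so (3) applies with an arbitrarily small first term. See Appendix D. ∎

**Proposition 3.** *[Kernel Stein Discrepancy] Run MCH with state features and the default parameters. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the nonzero eigenvalues of $\int\Phi\otimes\Phi\,d\pi$. Then*
$$\mathrm{err}_n(\Phi)^2=O\Big(\frac{L^2+\sum_i\min\{n\lambda_i,Lc\}}{n^2}\Big).$$

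*Proof:* Let $(v_i)$ be an orthonormal eigenbasis of $\mathcal H$. Then $\|\Phi_{v_i}\|_\pi^2$ is the eigenvalue of $v_i$. Apply (3) to $h=\Phi_{v_i}$ with $v=0$ and with $v=v_i$. Square the smaller bound and sum over $i$. The rounds outside $\mathcal I$ contribute $O(L^2/n^2)$, and $\mathcal G^c$ contributes $O(n^{-2})$. ∎

**Remark 2.** For a Stein kernel, $\mathrm{err}_n(\Phi)$ is the root mean square kernel Stein discrepancy. It is $\widetilde O(n^{-1+1/(2\alpha)})$ if $\lambda_i=O(i^{-\alpha})$ with $\alpha>1$, and $\widetilde O(1/n)$ if $\lambda_i=O(e^{-i^\alpha})$ with $\alpha>0$. For such bounded kernels, both rates improve polynomially on those in [5]–[7], measured in transitions of the chain. Table I collects our guarantees, including those of the next section.

| Sampler and integrand | Features use | Error |
|---|---|---|
| Any sampler, bounded $f$ | states and drivers | $o(n^{-1/2})$ |
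| Gibbs, smooth $f$ | states and drivers | $\widetilde O(1/n)$ |
| Metropolis, bounded $f\in H^s$, $s\le d/2$ | unnormalized density | $\widetilde O(n^{-1/2-s/d})$ |
| Glauber on $N$ spins, local $f$ | conditional means | $\mathrm{poly}(N)\,\widetilde O(n^{-1/2-\delta})$ |

*Table I: Guarantees of MCH.*

## V. Applications

### A. Gibbs and Metropolis Samplers

Let $\mathcal X=[0,1]^d$. Let $\pi$ have density proportional to $p$ on $\mathcal X$, where $p\in C_c^\infty(\mathbb R^d)$ and $p\ge p_0>0$ on $\mathcal X$. The target may have many modes. We use the default parameters.

**Corollary 1.** *Let $\psi$ perform one systematic Gibbs sweep by inverting the conditional distribution functions. With driver features, $\mathrm{err}_n(f)=\widetilde O(1/n)$ for every $f\in C^\infty(\mathbb R^d)$.*

The accept/reject step of a Metropolis sampler makes $\psi$ discontinuous. Part 1 of Proposition 2 still applies, but state features give explicit rates. Let $\varphi$ be the canonical feature map of the stationary kernel whose spectral probability density is
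$$\varrho(\xi)\propto(1+|\xi|)^{-d}\log^{-2}(2+|\xi|).$$
Using a density ratio as in gradient-free Stein methods [23], set
$$\Phi(x)\triangleq\frac{p_0}{2p(x)}\Big(\varphi(x)-\int_{\mathcal X}\varphi(y)\,dy\Big).\tag{5}$$
Then $\|\Phi\|\le1$ and $\pi\Phi=0$, and the normalizing constant of $p$ is not needed.

**Corollary 2.** *Run MCH with the features (5) for any reversible sampler satisfying Assumption 1, such as random-walk Metropolis with Gaussian proposals.*

1. *For $0\le s\le d/2$, uniformly over bounded $f\in H^s(\mathbb R^d)$,*
$$\mathrm{err}_n(f)\le\widetilde O(n^{-1/2-s/d})\,\big(\|f\|_{H^s}+\|f\|_\infty\big).$$
2. *For a Matérn kernel of Sobolev order $s>d/2$, the root mean square MMD is $\widetilde O(n^{-\min\{1,s/d\}})$.*

Both corollaries are proved in Appendix E. The exponent in part 1, and that in part 2 for $s\le d$, match the classical lower bounds for randomized and worst-case integration from $n$ function values [24]. Those bounds hold even when $\pi$ is uniform and known. The same trajectory attains the exponents for all $s$.

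### B. Sparse Ising Models

The constants above may grow exponentially with $d$. We next give a family where the growth is polynomial. On a graph with $N$ vertices and maximum degree $\Delta\ge1$, let
$$\pi(x)\propto\exp\Big(\sum_i\beta_ix_i+\sum_{\text{edges }\{i,j\}}\beta_{ij}x_ix_j\Big),\qquad x\in\{\pm1\}^N .$$
Let $K$ be the Glauber dynamics, which resamples one uniformly chosen spin.

For a vertex set $S$, let $\chi_S(x)\triangleq\prod_{i\in S}x_i$. For $S\ne\emptyset$, let $\ell(S)$ be the smallest size of a connected vertex set containing $S$, or $\infty$ if there is none. For $f=\sum_S\widehat f(S)\chi_S$ and $a>1$, define
$$[f]_a\triangleq\sum_{S\ne\emptyset}|\widehat f(S)|\,a^{\ell(S)},$$
where zero coefficients are omitted. A single spin has $[f]_a=a$, and the product of two adjacent spins has $[f]_a=a^2$.

**Corollary 3.** *Suppose that $1<a\le\sqrt{4e\Delta}$ and $|\beta_i|+a\sum_j|\beta_{ij}|\le3/4$ for all $i$. Let $\delta\triangleq\log a/\log(4e\Delta)\in(0,1/2]$. For $n\ge2$, MCH with explicit parameters and at most $Nn$ explicit state features achieves*
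$$\mathrm{err}_n(f)\le C\,[f]_a\,N^{7/2}\log^{3/2}(Nn)\;n^{-1/2-\delta}$$
*for every $f$, where $C$ is an absolute constant.*

The proof is in Appendix F. When $a=\sqrt{4e\Delta}$ is admissible, this is the $1/n$ rate sought in [9] for sparse models, up to logarithms. It is achieved by MCH rather than by the deterministic rule of [9].

## VI. Conclusion

We studied herding when the target is available only through a Markov chain. Occasional comparisons between two random moves make every geometrically ergodic sampler beat the Monte Carlo rate on every bounded integrand, and give rates near $1/n$ under smoothness. Our guarantees count transitions of the sampler, so they matter most when transitions cost more than kernel evaluations. The drivers are chosen adaptively, and our results do not cover driver sequences fixed in advance.

## Appendix A: Proof of Lemma 1

For $h,h'\in\mathcal L$,
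$$r(h,h')\overset{(a)}=\sum_{k=1}^L\big(\langle P^{k-1}h,h'\rangle_\mu-\langle P^kh,Ph'\rangle_\mu\big)\overset{(b)}=\langle(I+P)(I-P^L)h,h'\rangle_\mu,$$
where $(a)$ uses stationarity and the Markov property, and $(b)$ uses self-adjointness on $\mathcal L$ and sums a geometric series.

Every point $x$ of the spectrum has $|x|\le1-\gamma$, so $|x|^L\le1/e$. Thus $R(x)\triangleq(1+x)(1-x^L)$ lies in $[\gamma/2,2]$. This proves that $r$ is an inner product with the stated bounds.

Next, $\mathbb E_QS_h^2=\langle h,\Sigma(P)h\rangle_\mu$, where $\Sigma(x)\triangleq L+2\sum_{k=1}^{L-1}(L-k)x^k$. For $x\ge0$,
$$\Sigma(x)\le L\,\frac{1+x}{1-x}\le\frac{2L}\gamma R(x).$$
For $x<0$, the terms of the sum alternate in sign, decrease in magnitude, and start with a negative term. Hence $\Sigma(x)\le L\le(2L/\gamma)R(x)$. The spectral theorem completes the proof. ∎

## Appendix B: Proof of Lemma 2

Let $e_j\triangleq\mathbb E\tau(Z_{jL+1})$. The $L-1$ transitions after round $jL+1$ follow $P$, so the law of $Z_{(j+1)L}$ is within $e_j$ of $\mu$ in total variation. For $j\ge1$,
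$$e_j\overset{(a)}\le\mathbb E\min\{1,2P\tau(Z_{jL})\}\overset{(b)}\le e_{j-1}+2\mu\tau,$$
where $(a)$ uses (1) and $\tau\le1$, and $(b)$ replaces the law of $Z_{jL}$ by $\mu$. Therefore $e_j\le(2j+1)\eta_L$, and $\sum_{j<J}e_j\le n^2\eta_L$.

Fix $j\ge1$ and condition on the trajectory through round $(j-1)L$. This determines all earlier paths of the same parity. It also determines the weight $w$ of block $j$, which is the sum of $S_\Phi$ over those paths, as in the ideal process. The conditional law of path $j$ differs from $Q_w$ only in the law of its starting point $Z_{jL}$. Its expected distance from $Q_w$ is thus at most $e_{j-1}$. By convexity, this remains true when we condition only on the earlier paths of the same parity.

Let $\widehat{\mathbb P}$ and $\mathbb P$ be the joint laws of $(\widehat\omega_i)_{i\le m}$ and $(\omega_i)_{i\le m}$. Replacing their conditional laws one at a time, from last to first, gives
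$$\|\widehat{\mathbb P}-\mathbb P\|_{\rm TV}\le\sum_{j\le J\text{ of that parity}}e_{j-1}.$$
Using an independent coin, accept the sequence $(\widehat\omega_i)$ with probability $d(\widehat{\mathbb P}\wedge\mathbb P)/d\widehat{\mathbb P}$. Its law on the acceptance event is $\widehat{\mathbb P}\wedge\mathbb P\le\mathbb P$, and rejection has probability $\|\widehat{\mathbb P}-\mathbb P\|_{\rm TV}$. Let $\mathcal G$ be the event that both parities are accepted. The last claim follows from $Q_w\le2Q$. ∎

## Appendix C: Proof of Proposition 1

If $J=0$, both claims are immediate. Otherwise, each parity has $m\le(J+1)/2\le n/(2L)$ blocks. We analyze $m$ steps of the ideal process, writing $\mathbb E_{i-1}$ for expectation given $\omega_1,\dots,\omega_{i-1}$.

**The recursion.** Equip $\mathcal L$ with the inner product $r$, and define $B:\mathcal H\to\mathcal L$ by $Bv\triangleq\Phi_v$. Lemma 1 gives $\|B\|^2\le2$. Hence
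$$A\triangleq I-\frac{BB^*}{2c}\quad\text{and}\quad\widetilde A\triangleq I-\frac{B^*B}{2c}$$
are positive semidefinite contractions on $\mathcal L$ and $\mathcal H$, respectively. They satisfy $AB=B\widetilde A$.

Let $T_i(h)\triangleq\sum_{k\le i}S_h(\omega_k)$, so that $T_i(Bv)=\langle v,W_i\rangle$. Let $\zeta_i\triangleq\Phi_{W_i}/c-\theta_{W_i}$ be the clipping remainder, and let $\varepsilon_i\triangleq\|\zeta_i\|_\mu$. Since $\mathbb E_QS_h=0$, the definition of $Q_w$ gives
$$\mathbb E_{i-1}S_h(\omega_i)=-\frac{r(h,BW_{i-1})}{2c}+b_i(h)=-\frac{T_{i-1}(BB^*h)}{2c}+b_i(h),$$
where $b_i(h)\triangleq\frac12\mathbb E_Q[S_h\cdot(\zeta_{i-1}(z_1)-P\zeta_{i-1}(z_0))]$.

Set $\xi_i(h)\triangleq S_h(\omega_i)-\mathbb E_{i-1}S_h(\omega_i)$. Then $T_i(h)=T_{i-1}(Ah)+\xi_i(h)+b_i(h)$, and iterating yields
$$T_j(h)=\sum_{i=1}^j\xi_i(A^{j-i}h)+\sum_{i=1}^jb_i(A^{j-i}h).\tag{6}$$
From $Q_w\le2Q$, Lemma 1 and the Cauchy–Schwarz inequality,
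$$\mathbb E_{i-1}\xi_i(h)^2\le2\Lambda\|h\|_r^2,\qquad|b_i(h)|\le\tfrac12(\mathbb E_QS_h^2)^{1/2}\varepsilon_{i-1}.\tag{7}$$

Define the norm $\|h\|_{(j)}^2\triangleq\sum_{k=0}^{j-1}\|A^kh\|_r^2$. It satisfies
$$\|h\|_{(j)}^2\le2j\|h\|_\mu^2,\qquad\|Bv\|_{(j)}^2=\sum_{k=0}^{j-1}\langle v,B^*B\widetilde A^{2k}v\rangle\le2c\|v\|^2.\tag{8}$$
The last step uses $\sum_{k\ge0}\lambda(1-\lambda/(2c))^{2k}\le2c$ for $\lambda\in[0,2]$.

**Clipping.** We claim that
$$\mathbb E\sum_{i<m}\varepsilon_i^2\le1.\tag{9}$$
Fix $j\le m$ and $v$ with $\|v\|\le1$, and apply (6) to $h=Bv$. The first sum has the form $\langle M_j,v\rangle$ for a random vector $M_j$ that does not depend on $v$. Each function $A^kBv=B\widetilde A^kv$ is bounded by one, so the terms of this sum are martingale differences bounded by $2L$. By (7) and (8), their conditional variances add up to at most $4\Lambda c$.

Freedman's inequality [25] states that a sum of martingale differences bounded by $b$, with total conditional variance at most $\sigma^2$, has absolute value at least $y$ with probability at most $2\exp(-y^2/(2\sigma^2+2by/3))$. With (2), it gives
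$$\Pr\big(|\langle M_j,v\rangle|\ge c/2\big)\le2\exp\Big(-\frac{c\gamma}{67L}\Big)\le2n^{-10}.\tag{10}$$

Let $j_*$ be the first index with $\varepsilon_{j_*}>1/n$, and note that $\varepsilon_0=0$. On $\{j_*=j\}$, (7) bounds the second sum in (6) by $jL/(2n)\le c/2$, for all $\|v\|\le1$. Take $v=\Phi(z)$. If $\zeta_j(z)\ne0$, then $|\langle W_j,\Phi(z)\rangle|>c$, and so $|\langle M_j,\Phi(z)\rangle|\ge c/2$. Also, $|\zeta_j|\le\|W_j\|\le n$ always. On $\{j_*=j\}$ we therefore have
$$n^{-2}<\varepsilon_j^2\le n^2\,\mu\{z:|\langle M_j,\Phi(z)\rangle|\ge c/2\}.$$
Markov's inequality, Fubini's theorem and (10) give $\Pr(j_*=j)\le2n^{-6}$. Hence
$$\mathbb E\sum_{i<m}\varepsilon_i^2\le mn^{-2}+mn^2\cdot2mn^{-6}\le1,$$
which proves (9).

**The error bound.** We now have
$$\begin{aligned}
\big(\mathbb ET_m(h)^2\big)^{1/2}&\overset{(a)}\le\sqrt{2\Lambda}\,\|h\|_{(m)}+\frac{\sqrt\Lambda}2\|h\|_{(m)}\Big(\mathbb E\sum_{i<m}\varepsilon_i^2\Big)^{1/2}\\
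&\overset{(b)}\le2\sqrt\Lambda\Big(\sqrt{2m}\,\|h-Bv\|_\mu+\sqrt{2c}\,\|v\|\Big)\\
&\overset{(c)}\le3\sqrt{n/\gamma}\,\|h-\Phi_v\|_\mu+4\sqrt{Lc/\gamma}\,\|v\|.
\end{aligned}$$
Here $(a)$ applies (7) and Lemma 1 to (6), using orthogonality of martingale differences in the first sum and Cauchy–Schwarz in the second; $(b)$ uses (8) and (9); and $(c)$ uses $2m\le n/L$.

Applying Lemma 2 to each parity and adding the two bounds proves (3). For (4), the rounds outside $\mathcal I$ change the sum by at most $2L\|h\|_\infty$. The event $\mathcal G^c$ adds at most $n\|h\|_\infty\Pr(\mathcal G^c)^{1/2}\le\|h\|_\infty$ to its root mean square. ∎

## Appendix D: Proof of Proposition 2

Assumption 1 gives $\|K^kf(x)-\pi f\|\le2\|f\|_\infty\min\{1,V(x)\rho^k\}$. The series defining $g$ therefore converges, and $\|g\|\le C(1+\log V)$. In particular, $\pi\|g\|^2<\infty$. Since $KV$ is finite, dominated convergence gives $g-Kg=f-\pi f$ everywhere.

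Let $D(x,u)\triangleq g(\psi(x,u))-Kg(x)$. Since $X_{t+1}=\psi(Z_t)$ in every round,
$$\sum_{t\in\mathcal I}\big(f(X_t)-\pi f\big)=\sum_{t\in\mathcal I}D(Z_t)+g(X_{L+1})-g\big(\psi(Z_{(J+1)L})\big).$$
By Lemma 2, each of the last two terms has second moment at most $2\pi\|g\|^2$ on $\mathcal G$. Treating $\mathcal G^c$ and the rounds outside $\mathcal I$ as in Appendix C, we obtain
$$n\,\mathrm{err}_n(f)\le\Big(\mathbb E\Big[\mathbf 1_{\mathcal G}\Big\|\sum_{t\in\mathcal I}D(Z_t)\Big\|^2\Big]\Big)^{1/2}+O(L).\tag{11}$$

Let $g_i$ and $D_i$ denote coordinates in an orthonormal basis. The orthogonal projection of $L^2(\mu)$ onto $\mathcal L$ is $\Pi F=F-\int F(\cdot,u')\,du'$. We have $D_i=\Pi(g_i\circ\psi)$, and $\Phi_{2F}=\Pi F$ for $F\in\mathcal H$. Thus (3), with $\gamma=1$, gives
$$\frac1n\mathbb E\Big[\mathbf 1_{\mathcal G}\Big\|\sum_{t\in\mathcal I}D(Z_t)\Big\|^2\Big]\le\sum_i\inf_{F\in\mathcal H}\Big(6\|g_i\circ\psi-F\|_\mu+16\sqrt{\frac{Lc}n}\,\|F\|\Big)^2.\tag{12}$$

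The space $\mathcal H$ is a tensor product of $d+q$ copies of $H^1(\mathbb R)$. It contains $C_c^\infty(\mathbb R^{d+q})$, so it is dense in $L^2(\mu)$. Since $Lc/n\to0$, each term on the right of (12) tends to zero. Taking $F=0$ bounds the $i$th term by $36\|g_i\|_\pi^2$, and these bounds are summable. By dominated convergence, the right side of (12) tends to zero. Together with (11), this proves part 1.

For part 2, take $F$ in (12) to be the given extension of $g\circ\psi$, and note that $\sqrt{Lc}=O(\log^3n)$. ∎

## Appendix E: Proof of Corollaries 1 and 2

*Corollary 1.* A sweep has transition density $k(x,y)=\prod_i\pi(y_i\mid y_{<i},x_{>i})$. This is smooth near $\mathcal X^2$ and bounded below on it. Doeblin's condition gives Assumption 1 with constant $V$, so $g$ is bounded. The identity
$$g=f-\pi f+\int_{\mathcal X}k(\cdot,y)g(y)\,dy$$
then extends $g$ smoothly to a neighborhood of $\mathcal X$. The conditional distribution functions are smooth with positive derivative, so $\psi$ is smooth near $[0,1]^{2d}$ by the implicit function theorem. After multiplication by a cutoff, $g\circ\psi$ lies in $C_c^\infty\subset\mathcal H$. Part 2 of Proposition 2 applies.

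*Corollary 2.* For Gaussian random-walk Metropolis, the density of accepted moves is bounded below on $\mathcal X^2$, so Assumption 1 holds.

For part 1, let $G\triangleq p\cdot(f-\pi f)$. Then $\int_{\mathcal X}G=0$ and $\|G\|_{H^s}\le C(\|f\|_{H^s}+\|f\|_\infty)$. Obtain $F$ from $G$ by removing all frequencies with $|\xi|>n^{1/d}$. By Plancherel's theorem and $s\le d/2$,
$$\|G-F\|_{L^2(\mathbb R^d)}\le Cn^{-s/d}\|G\|_{H^s},$$
$$\|F\|_{\mathcal H}\le C\Big(\int\frac{|\widehat F|^2}\varrho\Big)^{1/2}\le Cn^{1/2-s/d}\log n\,\|G\|_{H^s}.$$
Take $h=f-\pi f$ and $v=2F/p_0$. On $\mathcal X$,
$$h-\Phi_v=\frac1p\Big(G-F-\int_{\mathcal X}(G-F)\Big),$$
so $\|h-\Phi_v\|_\pi\le C\|G-F\|_{L^2(\mathbb R^d)}$. Substituting into (4) proves part 1.

For part 2, apply part 1 to $\cos(\xi\cdot x)$ and $\sin(\xi\cdot x)$, multiplied by a fixed smooth cutoff equal to one on $\mathcal X$. Using the orders $0$ and $d/2$, their squared errors are at most $\widetilde O(n^{-2})\min\{n,(1+|\xi|)^d\}$, uniformly in $\xi$. By Bochner's theorem, the mean squared MMD is the integral of these squared errors against the Matérn spectral density. It is therefore at most
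$$\widetilde O(n^{-2})\int_{\mathbb R^d}\frac{\min\{n,(1+|\xi|)^d\}}{(1+|\xi|)^{2s}}\,d\xi=\widetilde O\big(n^{-2\min\{1,s/d\}}\big).\qquad∎$$

## Appendix F: Proof of Corollary 3

We may assume $[f]_a<\infty$. The conditional mean of spin $i$ is $m_i(x)\triangleq\tanh(\beta_i+\sum_j\beta_{ij}x_j)$. Flipping spin $j$ changes the conditional law of spin $i$ by at most $|\beta_{ij}|$ in total variation. Path coupling [26] thus gives Assumption 1 with $V=N$ and $\rho=1-1/(4N)$. Hence $\gamma=1/(4N)$, and (2) holds for
$$L=1+\lceil4N\log(Nn^4)\rceil,\qquad c=2800NL\log n.$$
With these values, $\sqrt{Lc/\gamma}=O(N^2\log^{3/2}(Nn))$.

We bound $g$ through its Fourier coefficients, in the manner of [27]. The norm $\sum_T|\widehat F(T)|a^{|T|}$ is submultiplicative. The Taylor coefficients of $\tanh$ have the same absolute values as those of $\tan$. Therefore
$$\sum_T|\widehat m_i(T)|a^{|T|}\le\tan(3/4)<14/15.$$
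For $S\ne\emptyset$, we have
$$K\chi_S=\Big(1-\frac{|S|}N\Big)\chi_S+\frac1N\sum_{i\in S}\chi_{S\setminus\{i\}}\,m_i.\tag{13}$$
If $i\in S$ and $T$ consists of neighbors of $i$, then $(S\setminus\{i\})\triangle T$ is contained in a connected set of size at most $\ell(S)+|T|$. Hence (13) gives $[K\chi_S]_a\le(1-1/(15N))\,a^{\ell(S)}$. Summing the series for $g$ yields $[g]_a\le15N[f]_a$.

Let $a_0\triangleq\sqrt{4e\Delta}$ and $\ell_*\triangleq\log n/\log(4e\Delta)$. Define
$$\varphi(x)\triangleq N^{-1/2}\big(a_0^{-\ell(S)}\chi_S(x)\big)_{S\ne\emptyset,\ \ell(S)\le\ell_*},\qquad\Phi\triangleq\tfrac12(\varphi-K\varphi).$$
Each vertex lies in at most $(e\Delta)^k$ connected sets of size $k$ [28], so at most $N(2e\Delta)^k$ sets have $\ell(S)=k$. It follows that there are at most $Nn$ features and that $\|\varphi\|^2\le\sum_{k\ge1}2^{-k}=1$. Thus $\|\Phi\|\le1$ and $\pi\Phi=0$, and $\Phi$ is computed from (13).

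Take $v_S=2\sqrt N\,a_0^{\ell(S)}\widehat g(S)$ and $h=f-\pi f=(I-K)g$. Then $h-\Phi_v=(I-K)\sum_{\ell(S)>\ell_*}\widehat g(S)\chi_S$. Since $a^{\ell_*}=n^\delta$ and $a_0^{\ell_*}=\sqrt n$,
$$\|h-\Phi_v\|_\pi\le2n^{-\delta}[g]_a,\qquad\|v\|\le2\sqrt N\,n^{1/2-\delta}[g]_a,\qquad\|h\|_\infty\le2[f]_a.$$
Substituting these bounds into (4) completes the proof. ∎

## References

[1] M. Welling, "Herding dynamical weights to learn," ICML, 2009.

[2] Y. Chen, M. Welling, and A. Smola, "Super-samples from kernel herding," UAI, 2010.

[3] F. Bach, S. Lacoste-Julien, and G. Obozinski, "On the equivalence between herding and conditional gradient algorithms," ICML, 2012.

[4] R. Dwivedi and L. Mackey, "Generalized kernel thinning," ICLR, 2022.

[5] L. Li, R. Dwivedi, and L. Mackey, "Debiased distribution compression," ICML, 2024.

[6] W. Y. Chen et al., "Stein point Markov chain Monte Carlo," ICML, 2019.

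[7] M. Riabiz et al., "Optimal thinning of MCMC output," *J. R. Stat. Soc. B*, 2022.

[8] A. Holroyd and J. Propp, "Rotor walks and Markov chains," *Algorithmic Probability and Combinatorics*, 2010.

[9] Y. Chen, L. Bornn, N. de Freitas, M. Eskelin, J. Fang, and M. Welling, "Herded Gibbs sampling," *JMLR*, 2016.

[10] V. Doshi, J. Hu, and D. Y. Eun, "Self-repellent random walks on general graphs," ICML, 2023.

[11] A. Owen and S. Tribble, "A quasi-Monte Carlo Metropolis algorithm," *PNAS*, 2005.

[12] S. Chen, J. Dick, and A. Owen, "Consistency of Markov chain quasi-Monte Carlo on continuous state spaces," *Ann. Statist.*, 2011.

[13] J. Dick, D. Rudolf, and H. Zhu, "Discrepancy bounds for uniformly ergodic Markov chain quasi-Monte Carlo," *Ann. Appl. Probab.*, 2016.

[14] S. Chen, *Consistency and Convergence Rate of Markov Chain Quasi Monte Carlo with Examples*, Ph.D. thesis, Stanford, 2011.

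[15] S. Liu, "Langevin quasi-Monte Carlo," NeurIPS, 2023.

[16] M. Gerber and N. Chopin, "Sequential quasi Monte Carlo," *J. R. Stat. Soc. B*, 2015.

[17] C. Oates, J. Cockayne, F.-X. Briol, and M. Girolami, "Convergence rates for a class of estimators based on Stein's method," *Bernoulli*, 2019.

[18] L. Tassiulas, "Linear complexity algorithms for maximum throughput in radio networks and input queued switches," INFOCOM, 1998.

[19] R. Dwivedi, O. Feldheim, O. Gurel-Gurevich, and A. Ramdas, "The power of online thinning in reducing discrepancy," *Probab. Theory Relat. Fields*, 2019.

[20] R. Alweiss, Y. Liu, and M. Sawhney, "Discrepancy minimization via a self-balancing walk," STOC, 2021.

[21] B. Yu, "Rates of convergence for empirical processes of stationary mixing sequences," *Ann. Probab.*, 1994.

[22] S. Henderson and P. Glynn, "Approximating martingales for variance reduction in Markov process simulation," *Math. Oper. Res.*, 2002.

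[23] J. Han and Q. Liu, "Stein variational gradient descent without gradient," ICML, 2018.

[24] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Springer, 1988.

[25] D. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, 1975.

[26] R. Bubley and M. Dyer, "Path coupling: A technique for proving rapid mixing in Markov chains," FOCS, 1997.

[27] R. Holley and D. Stroock, "Applications of the stochastic Ising model to the Gibbs states," *Comm. Math. Phys.*, 1976.

[28] C. Borgs, J. Chayes, J. Kahn, and L. Lovász, "Left and right convergence of graphs with bounded degree," *Random Struct. Algorithms*, 2013.
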